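\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vis}{\operatorname{vis}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\spn}{\operatorname{span}}

\title{What Semivalues Must See: Visibility Floors for Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
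\maketitle

\begin{abstract}
The visibility of a cooperative game is the share of its squared norm that lies in
the span of the semivalues. Fried (2026) introduced it and measured $0.90$ to $1.00$
on most of a sample of classical games. We ask how low it can be for a regular game.
Among nonzero monotone games there are three regimes. Concave games have visibility
at least $11/12$, and airport games show that no larger constant holds. For
subadditive games the infimum lies between $31/36$ and $8/9$. It is exactly $8/9$ if
every Banzhaf value is a sufficiently small fraction of the total worth. It is also
exactly $8/9$, without that condition, if semivalues are replaced by interaction
audits of any sufficiently large fixed order. For all monotone $n$-player games, and
already for the convex ones, the least visibility is $\Theta(\cos^{2n}(\pi/8))$, and
audits of fixed order raise it only polynomially. The constant $8/9$ rests on a new
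variance inequality for monotone subadditive functions with small Banzhaf values,
which has a sharp leading constant and an exponentially small error.
\end{abstract}

\section{Introduction}

Consider a number that looks too good. All semivalues together read $91$ of the
$1023$ dimensions of a ten-player game, yet they capture $99.6\%$ of the squared
norm of a random airport game \cite[\S9]{Fried}. One explanation, suggested in
\cite{Fried}, is selection: the classical examples happen to carry little
coalition-specific structure. Another is necessity: the inequalities that make a
game a sensible model of costs leave little room for such structure. Sampling cannot
distinguish the two, but a worst-case bound can. We prove that every monotone concave
game, on any number of players, is at least $11/12$ visible. We also prove that
convexity gives no guarantee independent of the number of players.

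The question joins two parts of \cite{Fried}. One shows that a nonzero monotone or
superadditive game is never entirely invisible \cite[Theorem~6.1]{Fried}. The other
defines visibility and evaluates it on examples. Between them lies the
\emph{visibility floor} of a class, the infimum of visibility over its nonzero
members.

\textbf{Related work, and what is borrowed.} The common kernel of the semivalues
\cite{DNW} goes back to Kleinberg--Weiss \cite{KW} and Amer--Derks--Gim\'enez
\cite{ADG}. We take its description at every audit order from \cite{Fried}.
Hammer--Holzman \cite{HH} connected Banzhaf values with least-squares approximation,
and our first step similarly turns visibility into a question about low-degree
Fourier weight.

On that question the closest results concern submodular functions. The
noise-stability inequality of Cheraghchi--Klivans--Kothari--Lee \cite{CKKL} implies
a floor of $1/2$ for monotone concave games. Feldman--Vondr\'ak \cite{FV} find the
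decay of the Fourier tail at large degree up to a logarithmic factor, and point out
that subadditive functions have no dimension-free decay. Neither paper determines
the constants studied here. Known concentration bounds for subadditive functions
\cite{Schechtman,Vondrak} are stated in terms of the largest marginal contribution.
Theorem~\ref{thm:variance} needs only the average ones to be small.

Several tools are standard: biased Fourier expansions and three-term Fourier
counting \cite{ODonnell}, the tribes function \cite{BL}, the comparison of two
biases by intersecting random sets \cite[Chapter~2]{Grimmett}, and the squaring of
a low-degree kernel, as in lower bounds for designs \cite{Delsarte}.

\textbf{Results.} All games in the following list are nonzero and monotone.
\begin{enumerate}
\item \emph{Concave games} (Theorem~\ref{thm:concave}). The floor is $11/12$.
\item \emph{Subadditive games} (Theorem~\ref{thm:subadditive},
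Proposition~\ref{prop:tribes}). The floor lies in $[31/36,\,8/9]$. For audits of
order $d$ it is at most $8/9$ and at least $8/9-O(3^{-d})$.
\item \emph{The plateau} (Theorems~\ref{thm:variance} and~\ref{thm:plateau}). The
subadditive floor equals $8/9$ at every order $d\ge d_0$. It equals $8/9$ already
at order one among games whose Banzhaf values are at most $\beta_0$ times the total
worth. Here $d_0$ and $\beta_0>0$ are absolute constants.
\item \emph{Convex games} (Theorem~\ref{thm:monotone}). On $n$ players the floor is
$\Theta(\kappa^n)$, where $\kappa=\cos^2(\pi/8)\approx0.854$, with or without
convexity. At fixed order $d$ it lies between constant multiples of
$n^{\lfloor d/2\rfloor}\kappa^n$ and $n^d\kappa^n$ for large $n$.
\item \emph{Identification} (Corollary~\ref{cor:angle}). Two concave games with the
same semivalues have cosine at least $5/6$. Two convex games with the same
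semivalues can be nearly orthogonal.
\end{enumerate}

\subsection{Conventions and scope}
A game on $N=[n]$ is a function $v\colon2^N\to\R$ with $v(\varnothing)=0$. It is
\emph{monotone} if $v(S)\le v(T)$ for $S\subseteq T$, \emph{concave} if
$v(S\cup T)+v(S\cap T)\le v(S)+v(T)$ for all $S,T$, and \emph{convex} if $-v$ is
concave. It is \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for disjoint $S,T$;
for a monotone game this then holds for all $S,T$.

No proof relies on machine computation. The constants $d_0$ and $\beta_0$ come from
a compactness argument and are not evaluated. The exact subadditive floor at order
one, without the Banzhaf condition, remains open (Conjecture~\ref{conj}).

\section{Preliminaries}\label{sec:prelim}

Give the functions $f\colon2^N\to\R$ the inner product $\E[fg]$, the average over
all coalitions. The characters
$\chi_W(S)=\prod_{i\in W}(2\cdot\one[i\in S]-1)$ form an orthonormal basis. Put
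\[
\hat f(W)=\E[f\chi_W],\qquad w_k(f)=\sum_{|W|=k}\hat f(W)^2,
\]
and write $w_{\le d}$, $w_{>d}$, $w_{\ge d}$ for the corresponding sums. The Banzhaf
value of player $i$ is $\E[v(S\cup i)-v(S\setminus i)]=2\hat v(i)$.

For $T\subseteq N$, let $I_T$ be the space of functions invariant under the
permutations that fix $T$ pointwise. Let $U_d=\sum_{|T|\le d}I_T$, with orthogonal
projector $P_d$. Suppose that $(b_W)_{W\subseteq N}$ is a basis on which each
permutation $\pi$ acts by $b_W\mapsto b_{\pi W}$. Then $I_T$ is spanned by the sums
of the $b_W$ with $|W|$ and $W\cap T$ prescribed. Inclusion--exclusion gives
\begin{equation}\label{eq:U}
U_d=\spn\Bigl\{\sum_{|W|=s,\ W\supseteq T}b_W\ :\ |T|\le d,\ 0\le s\le n\Bigr\}.
\end{equation}

Let $b_W$ represent the Harsanyi dividend
$f\mapsto\sum_{S\subseteq W}(-1)^{|W\setminus S|}f(S)$. The \emph{audits of order
$\le d$} are the mixed differences in at most $d$ players, summed over all
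coalitions of a given size among the other players. By \cite[Theorem~5.4]{Fried},
for $d\ge1$ they span the same functionals on games as the sums in \eqref{eq:U}
with $s\ge1$. For $d=1$ this is the span of all semivalues
\cite[Theorem~3.1]{Fried}. The sum with $s=0$ is evaluation at $\varnothing$. Hence
$U_d^\perp$ is exactly the space of games annihilated by all audits of order
$\le d$.

\begin{definition}[visibility at order $d$]
For a nonzero game $v$, put $\vis_d(v)=\|P_dv\|^2/\|v\|^2$. Thus $\vis_1$ is the
visibility of \cite[Definition~9.1]{Fried}.
\end{definition}

\begin{lemma}[visibility and Fourier weight]\label{lem:dictionary}
Let $v$ be a nonzero game and $D=\sum_{j\le d}\binom nj$.

\textup{(a)} $U_d$ contains every product of a function of $|S|$ with a polynomial
of degree $\le d$ in the membership indicators. In particular
$\vis_d(v)\ge w_{\le d}(v)/\|v\|^2$.

\textup{(b)} Adding a null player does not increase $\vis_d(v)$. As the number of
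added null players tends to infinity, $\vis_d(v)\to w_{\le d}(v)/\|v\|^2$.

\textup{(c)} If $v\ge0$, then $\|P_dv\|^2\le D\,\|P_0v\|^2$.
\end{lemma}

\begin{proof}
Part (a) is \eqref{eq:U} for the basis of point indicators $\delta_W$.

For either of the orthogonal bases $(\delta_W)$ and $(\chi_W)$, formula
\eqref{eq:U} splits $U_d$ into orthogonal pieces $U_{d,s}$, one for each $s$, of
dimension at most $D$. Since $P_d$ commutes with permutations, taking the trace on
level $s=|W|$ gives
\begin{equation}\label{eq:trace}
\|P_db_W\|^2=\frac{\dim U_{d,s}}{\binom ns}\,\|b_W\|^2 .
\end{equation}

(b) Null players change neither Fourier coefficients nor inner products. By
\eqref{eq:U} for the characters, $z=v-P_dv$ therefore remains orthogonal to $U_d$
after they are added. As $\langle v,z\rangle=\|z\|^2$, the new invisible part has
norm at least $\|z\|$. For the limit, $v$ is a fixed finite combination of
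characters. Those of degree $\le d$ lie in $U_d$, and the projections of the others
tend to zero by \eqref{eq:trace}.

(c) The projectors preserve slices, so assume $v$ is supported on one slice. There
$P_0\delta_S$ does not depend on $S$, and \eqref{eq:trace} gives
$\|P_d\delta_S\|\le\sqrt D\,\|P_0\delta_S\|$. Hence
$\|P_dv\|\le\sum_Sv(S)\|P_d\delta_S\|\le\sqrt D\,\|P_0v\|$.
\end{proof}

\section{Concave games: the floor is eleven twelfths}\label{sec:concave}

This section settles the case of decreasing marginal costs. The proof averages out
the player with the smallest stand-alone cost. By concavity, that cost bounds the
nonlinear weight lost in the averaging. By minimality, it is small compared with
the mean of the game.

\begin{theorem}\label{thm:concave}
Every monotone concave game satisfies $11\,w_{\ge2}(v)\le w_{\le1}(v)$, and hence
$\vis_1(v)\ge11/12$ if $v\ne0$. For $n\ge3$, the airport game \cite{LO} with costs
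$(1,1,0,\dots,0)$, namely $v(S)=\one[S\cap\{1,2\}\ne\varnothing]$, is monotone and
concave and has
\[
\vis_1(v)=\frac{11}{12}+\frac1{6(n-1)} .
\]
\end{theorem}

\begin{proof}
We use induction on $n$; for $n\le1$ there is nothing to prove. For $n=2$ put
$\gamma=v(\{1\})+v(\{2\})-v(\{1,2\})\ge0$. By monotonicity, $v$ is
$\gamma\,\one[S\ne\varnothing]$ plus a nonnegative additive game. So
$w_2=\gamma^2/16$, $\E v\ge3\gamma/4$ and $\hat v(1),\hat v(2)\ge\gamma/4$, which
gives the inequality.

Let $n\ge3$ and choose $i$ minimizing $v(\{i\})$. If the minimum is zero, then $i$
is null and can be deleted. Otherwise scale so that $v(\{i\})=2$. For
$S\subseteq N\setminus i$ define
\[
a(S)=\tfrac12\bigl[v(S\cup i)+v(S)\bigr],\qquad
b(S)=\tfrac12\bigl[v(S\cup i)-v(S)\bigr].
\]
Then $v=a+\chi_ib$, the function $a-1$ is a monotone concave game, and $0\le b\le1$.
Put $\mu=\E v=\E a$ and $p=\E b$. We have $\Var b\le p(1-p)$ and
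\[
w_{\ge2}(v)=w_{\ge2}(a)+\Var b,\qquad w_1(v)=w_1(a)+p^2 .
\]
The induction hypothesis for $a-1$ yields
\[
11\,w_{\ge2}(v)\le(\mu-1)^2+w_1(a)+11p(1-p)
=w_{\le1}(v)-\bigl(2\mu-1-11p+12p^2\bigr).
\]
Every nonempty coalition has $v(S)\ge2$, and $a(S)=v(S)+b(S)$. Hence
$\mu\ge2(1-2^{1-n})+p\ge\frac32+p$. The last bracket is therefore at least
$2-9p+12p^2$, which is positive because $81<96$. This completes the induction, and
Lemma~\ref{lem:dictionary}(a) gives the bound on visibility.

The airport game equals $(3+\chi_1+\chi_2-\chi_{12})/4$ and has squared norm $3/4$.
For $n\ge3$ the $n$ functions $\sum_{j\ne i}\chi_{ij}$ are linearly independent, so
\eqref{eq:trace} gives $\|P_1\chi_{12}\|^2=2/(n-1)$. The formula follows.
\end{proof}

\section{Subadditive games: a floor without concavity}\label{sec:subadditive}

We now keep only the requirement that merging coalitions never raises total cost.
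Such games can be very irregular: any monotone game with values in $\{1,2\}$ on the
nonempty coalitions is subadditive. A constant floor nevertheless survives. The
reason is that a coalition's cost lies between the cost of a random half and the
total cost of the two halves, and the halves are only weakly correlated with the
high-degree part of the game.

\begin{theorem}\label{thm:subadditive}
Put $m_k=3^k+(-1)^k$. Every monotone subadditive game satisfies
\begin{equation}\label{eq:spectral}
\sum_{k\ge2}\Bigl(1-\frac9{4m_k}\Bigr)w_k(v)\le\frac18\,w_{\le1}(v).
\end{equation}
Consequently, if $v\ne0$ and $d\ge1$,
\[
\vis_d(v)\ge\frac89-\frac2{9(m_{d+1}-2)} .
\]
In particular $\vis_1(v)\ge31/36$ and $\vis_2(v)\ge95/108$.
\end{theorem}

\begin{proof}
Let $X$ be a uniform coalition, and split it as $X=A\sqcup B$ by independent fair
coins. Monotonicity and subadditivity give
\[
\bigl[v(X)-v(A)\bigr]\bigl[v(A)+v(B)-v(X)\bigr]\ge0 .
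\]
Since $A$ and $B$ are exchangeable given $X$,
\begin{equation}\label{eq:product}
3\,\E[v(X)v(A)]-\E[v(X)^2]-\E[v(A)^2]-\E[v(A)v(B)]\ge0 .
\end{equation}
The set $A$ contains each player independently with probability $1/4$. Under its
law the products $\psi_W$ of the functions
$\psi_i(S)=(4\cdot\one[i\in S]-1)/\sqrt3$ form an orthonormal basis. Write
$v=\sum_W\alpha_W\psi_W$. For a single player,
\[
\E[\chi_i(X)\psi_i(A)]=3^{-1/2},\qquad \E[\psi_i(A)\psi_i(B)]=-\tfrac13 .
\]
Distinct players are independent and all factors are centered, so
\begin{equation}\label{eq:damping}
\E[\chi_W(X)v(A)]=3^{-|W|/2}\alpha_W,\qquad
\E[v(A)v(B)]=\sum_W(-\tfrac13)^{|W|}\alpha_W^2 .
\end{equation}
A set $W$ of size $k$ thus contributes to \eqref{eq:product} the amount
\[
3^{1-k/2}\alpha_W\hat v(W)-\hat v(W)^2-3^{-k}m_k\,\alpha_W^2
\ \le\ \Bigl(\frac9{4m_k}-1\Bigr)\hat v(W)^2,
\]
where we maximized over $\alpha_W$. Since $m_0=m_1=2$, summing proves
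\eqref{eq:spectral}.

The sequence $m_2=10,\ m_3=26,\dots$ is increasing. Hence
$(8-18/m_{d+1})\,w_{>d}\le w_{\le d}$, and Lemma~\ref{lem:dictionary}(a) applies.
\end{proof}

For a nonzero monotone game, let
\[
\beta(v)=\max_i\frac{2\hat v(i)}{v(N)}>0
\]
be the largest Banzhaf value as a fraction of the total worth.

\begin{proposition}[one ninth can be hidden at every order]\label{prop:tribes}
For every $d\ge1$ and $\varepsilon>0$ there is a nonzero monotone subadditive game,
on sufficiently many players, with $\vis_d(v)<8/9+\varepsilon$ and
$\beta(v)<\varepsilon$.
\end{proposition}

\begin{proof}
Divide the players into $m=\lfloor2^t\ln(3/2)\rfloor$ groups of size $t$. Let
$g(S)=1$ if $S$ contains a whole group, and $g(S)=0$ otherwise. The game
$v=1+g-\delta_\varnothing$ is monotone and subadditive. As $t\to\infty$ we have
$\E g\to1/3$ and $\|\delta_\varnothing\|\to0$, so $\E v\to4/3$ and $\|v\|^2\to2$.
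Each Banzhaf value is at most $2^{1-t}+2^{1-n}$.

The function $1-g$ is a product over the groups, so
\[
\sum_kw_k(1-g)\,z^k=\Bigl[(1-2^{-t})^2+4^{-t}\bigl((1+z)^t-1\bigr)\Bigr]^m .
\]
At $z=1/2$ this tends to $4/9$, which is also the limit of the term $k=0$. Hence
$w_k(g)\to0$ for each fixed $k\ge1$, and $w_{\le d}(v)/\|v\|^2\to8/9$. Now add null
players, which leaves $\beta$ unchanged, and use Lemma~\ref{lem:dictionary}(b).
\end{proof}

\section{The plateau theorem: exactly eight ninths}\label{sec:plateau}

Theorem~\ref{thm:subadditive} approaches $8/9$ as the order grows. This section
shows that the floor reaches that value at a finite order and stays there. Games
with only small players are handled by a variance inequality
(Theorem~\ref{thm:variance}). Games with a large player are handled by conditioning
on that player (Lemma~\ref{lem:large}).

The source of the constant is the following identity, valid for any bounded random
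variable $F$ and any number $a$:
\begin{equation}\label{eq:window}
\Var F-\tfrac18(\E F)^2=\E[(F-a)(F-2a)]-\tfrac18(3\,\E F-4a)^2 .
\end{equation}
It gives the classical P\'olya--Szeg\H{o} bound $\Var F\le(\E F)^2/8$ when
$a\le F\le2a$. A subadditive game with small players lies approximately in such a
window. The difficulty is the size of the error: to obtain $8/9$ we absorb it into
$w_1(v)$, for which we have only a lower bound of order $\beta(v)^2v(N)^2$.

\begin{lemma}\label{lem:counting}
\textup{(a)} If $v$ is monotone and $\theta\colon\R\to\R$ is $K$-Lipschitz, then
$|\widehat{\theta\circ v}(W)|\le K\hat v(i)$ whenever $i\in W$.

\textup{(b)} Let $X,Y$ be independent uniform coalitions and $Z=X\triangle Y$. Then
\[
\bigl|\E[f_1(X)f_2(Y)f_3(Z)]-\E f_1\,\E f_2\,\E f_3\bigr|
\le\|f_1\|\,\|f_2\|\max_{W\ne\varnothing}|\hat f_3(W)|,
\]
and the same bound holds with the three functions permuted on the right.
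\end{lemma}

\begin{proof}
(a) Pairing $S\setminus i$ with $S\cup i$ bounds the coefficient by
$\frac12\E|\theta(v(S\cup i))-\theta(v(S\setminus i))|\le K\hat v(i)$.

(b) Since $\chi_W(Z)=(-1)^{|W|}\chi_W(X)\chi_W(Y)$, the first expectation equals
$\sum_W(-1)^{|W|}\hat f_1(W)\hat f_2(W)\hat f_3(W)$. Remove $W=\varnothing$ and
apply Cauchy--Schwarz.
\end{proof}

\begin{theorem}[variance with small players]\label{thm:variance}
There is an absolute constant $\beta_1>0$ such that every nonzero monotone
subadditive game with $\beta=\beta(v)\le\beta_1$ satisfies
\[
\Var v\le\tfrac18(\E v)^2+2e^{-1/(20\beta)}\,v(N)^2 .
\]
The constant $1/8$ cannot be lowered.
\end{theorem}

\begin{proof}
The games in the proof of Proposition~\ref{prop:tribes} have $\beta\to0$ and
$\Var v/(\E v)^2\to1/8$, which proves the last sentence.

Suppose the first assertion fails, and take a sequence of counterexamples with
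$\beta\to0$. All limits below refer to this sequence. Scale each game so that $1$
is the least value $t$ with $\Pr(v\le t)>1/2$. This is possible because some
complementary pair $S,N\setminus S$ lies in $\{v\le t\}$, whence $0<v(N)\le2t$.
After scaling,
\begin{equation}\label{eq:normal}
0\le v\le2,\qquad v(N)\ge1,\qquad \Pr(v<1)\le\tfrac12<\Pr(v\le1),\qquad
\hat v(i)\le\beta .
\end{equation}
By \eqref{eq:window}, we obtain a contradiction once we show that eventually
\begin{equation}\label{eq:goal}
\E[(v-1)(v-2)]\le2e^{-1/(20\beta)} .
\end{equation}
Take $X,Y,Z$ as in Lemma~\ref{lem:counting}. Since $Z\subseteq X\cup Y$,
\begin{equation}\label{eq:triangle}
v(Z)\le v(X)+v(Y).
\end{equation}

\emph{Step 1: the limiting law.} Pass to a subsequence along which the law of
$v(X)$ converges weakly to a measure $\nu$ on $[0,2]$. Lemma~\ref{lem:counting},
applied to products of Lipschitz test functions, shows that the law of
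$(v(X),v(Y),v(Z))$ converges to $\nu^{\otimes3}$. By \eqref{eq:triangle}, the
support of $\nu$ lies in $[a,2a]$, where $a$ is its least point. By
\eqref{eq:normal}, both $[0,1]$ and $[1,2]$ have $\nu$-measure at least $1/2$. In
particular $a>0$.

Our games are counterexamples, so the left side of \eqref{eq:window} is nonnegative
for $F\sim\nu$. Both terms on the right are nonpositive, so both vanish. Thus
$\nu$ puts mass $2/3$ at $a$ and mass $1/3$ at $2a$, and the median condition forces
$a=1$.

Define
\[
\varphi=\max(v-1,0),\qquad \sigma=\E[\varphi(1-\varphi)],\qquad
L=\{v\le\tfrac32\},\qquad H=\{v>\tfrac32\}.
\]
Then $\sigma\to0$, $\Var\varphi\to2/9$ and $\Pr(H)\to1/3$. Also
$\E|\varphi-\one_H|\le2\sigma$, so Lemma~\ref{lem:counting}(a) gives
\begin{equation}\label{eq:uniform}
\max_{W\ne\varnothing}|\widehat{\one_L}(W)|
=\max_{W\ne\varnothing}|\widehat{\one_H}(W)|\le\beta+2\sigma\to0 .
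\end{equation}

\emph{Step 2: values below $1-20\sigma$ are exponentially rare.} Fix $S$ with
$c=v(S)<1$, and put $R(S)=\sum_{W\cap S\ne\varnothing}\hat\varphi(W)^2$. Take two
uniform coalitions that agree outside $S$ and are independent inside $S$. Let
$\xi,\xi'\in[0,1]$ be the values of $\varphi$ on them, so that
$\E(\xi-\xi')^2=2R(S)$.

If $T$ is their common part outside $S$, both values of $v$ lie in
$[v(T),v(T)+c]$. Hence $|\xi-\xi'|\le c$, and
\[
(\xi-\xi')^2\le c\,|\xi-\xi'|\le c\,(\xi+\xi'-2\xi\xi')
=c\bigl[\xi(1-\xi)+\xi'(1-\xi')+(\xi-\xi')^2\bigr].
\]
Taking expectations gives $R(S)\le c\,(\sigma+R(S))$, and so
\begin{equation}\label{eq:deficit}
(1-v(S))\,R(S)\le\sigma .
\end{equation}

To bound $R$ from below, put $a_i=\sum_{\max W=i}\hat\varphi(W)^2$. Then
$R(S)\ge\sum_{i\in S}a_i$ for every $S$, and $V=\sum_ia_i=\Var\varphi$ is eventually
at least $1/5$. The increments of $\varphi$ lie in $[0,1]$, so
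\[
a_i\le\tfrac14\,\E\bigl[(\varphi(X\cup i)-\varphi(X\setminus i))^2\bigr]
\le\tfrac12\hat\varphi(i)\le\tfrac12\beta .
\]
Hoeffding's inequality gives
\[
\Pr\Bigl(\sum_{i\in X}a_i\le V/4\Bigr)
\le\exp\Bigl(-\frac{V^2}{8\sum_ia_i^2}\Bigr)\le e^{-V/(4\beta)} .
\]
Put $\Delta=20\sigma$. Together with \eqref{eq:deficit}, this shows that eventually
\begin{equation}\label{eq:rare}
\Pr(v<1-\Delta)\le e^{-1/(20\beta)} .
\end{equation}

\emph{Step 3: the remaining deficits are paid for by $\sigma$.} Put
$y=\min(v-1,\,2-v)\in[-1,\frac12]$, so that $(v-1)(2-v)=y(1-y)$. Let $\tilde y$ be
$y$ clipped to the interval $[-\Delta,2\Delta]$. If $X,Y\in L$ and $Z\in H$, then
\eqref{eq:triangle} says that $y(X)+y(Y)+y(Z)\ge0$. The same holds for $\tilde y$:
either one term equals $2\Delta$ and the other two are at least $-\Delta$, or
clipping has lowered none of the terms.

By \eqref{eq:normal} there is a family $G$ of exactly half the coalitions with
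$\{v<1\}\subseteq G\subseteq\{v\le1\}$. We have $G\subseteq L$, with
$\tilde y\le0$ on $G$ and $\tilde y\ge0$ off $G$. Using subscripts $\pm$ for
positive and negative parts, set
\[
\alpha_-=\E\tilde y_-,\qquad \alpha_L=\E[\tilde y_+\one_L],\qquad
\alpha_H=\E[\tilde y_+\one_H].
\]
Each lies in $[0,2\Delta]$. Expand
\[
0\le\E\bigl[\one_G(X)\one_L(Y)\one_H(Z)\,
(\tilde y(X)+\tilde y(Y)+\tilde y(Z))\bigr]
\]
into three terms. In each term, one of the three factors is $\one_L$ or $\one_H$
with no weight attached. By Lemma~\ref{lem:counting}(b) and \eqref{eq:uniform}, each
term is the product of its three means up to an error $o(1)\Delta$. Therefore
\[
0\le-\tfrac23\cdot\tfrac13\,\alpha_-
+\tfrac12\cdot\tfrac13\,(\alpha_L-\alpha_-)
+\tfrac12\cdot\tfrac23\,\alpha_H+o(1)\Delta,
\]
which gives $\alpha_-\le\frac67(\alpha_L+\alpha_H)+o(1)\sigma$.

Since $t(1-t)$ increases on $[0,\frac12]$, we also have
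$\sigma=\E[y_+(1-y_+)]\ge(1-2\Delta)(\alpha_L+\alpha_H)$. Hence
$\alpha_-\le(\frac67+o(1))\sigma$, and eventually $(1+\Delta)\alpha_-\le\sigma$.
Finally,
\[
\E[(v-1)(v-2)]=-\sigma+\E[y_-(1+y_-)]
\le-\sigma+(1+\Delta)\alpha_-+2\Pr(v<1-\Delta).
\]
With \eqref{eq:rare}, this proves \eqref{eq:goal}.
\end{proof}

\begin{lemma}[a large player creates slack]\label{lem:large}
If $v$ is monotone and subadditive with $v(N)=1$, then for every $d\ge1$,
\[
\sqrt{w_{>d}(v)}\le\tfrac13\|v\|-\tfrac3{44}\,\beta(v)^2+\tfrac43\,3^{-d/2}.
\]
\end{lemma}

\begin{proof}
Choose $i$ with $\hat v(i)=\eta:=\beta(v)/2$. Let $A$ be a uniform random subset of
$S\setminus i$, and define
\[
g_0(S)=\E_A\,v(A),\qquad g_1(S)=\E_A\,v(A\cup i).
\]
Neither function depends on player $i$. Applying \eqref{eq:damping} on
$N\setminus i$, and using $0\le v\le1$, we get $w_{\ge d}(g_j)\le3^{-d}$ for
$j=0,1$. Let $g(S)$ equal $g_1(S)$ if $i\in S$ and $g_0(S)$ otherwise. Then
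$g=\frac12(g_0+g_1)+\frac12\chi_i(g_1-g_0)$, so $w_{>d}(g)\le3^{-d}$.

Monotonicity and subadditivity give $0\le g_0\le g\le v\le g+g_0$. Put
$\gamma=g-g_0$ and $h=v-\gamma$. Then $g_0\le h\le2g_0$, so the function
$q=h-\frac43g_0$ satisfies $|q|\le h/3$.

The function $\gamma$ is nonnegative and vanishes when $i\notin S$. With
$t=\E\gamma$, it follows that $\hat\gamma(i)=t$, $\|\gamma\|^2\ge2t^2$ and
$\hat q(i)=\eta-t$. Also $\|h\|^2\le\|v\|^2-\|\gamma\|^2$, because $h,\gamma\ge0$.
Thus
\[
w_{>d}(q)\le\|q\|^2-(\eta-t)^2
\le\tfrac19\|v\|^2-\tfrac29t^2-(\eta-t)^2
\le\tfrac19\|v\|^2-\tfrac2{11}\eta^2 .
\]
Since $\|v\|\le1$, we obtain $\sqrt{w_{>d}(q)}\le\frac13\|v\|-\frac3{11}\eta^2$.
Now apply the triangle inequality to $v=q+g+\frac13g_0$.
\end{proof}

\begin{theorem}[the plateau]\label{thm:plateau}
There are absolute constants $\beta_0>0$ and $d_0$ such that, with infima taken over
nonzero monotone subadditive games on any number of players,
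\[
\inf_{v:\ \beta(v)\le\beta_0}\vis_d(v)=\frac89\quad\text{for every }d\ge1,
\qquad
\inf_v\,\vis_d(v)=\frac89\quad\text{for every }d\ge d_0 .
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:tribes} gives both upper bounds. For the lower bounds scale to
$v(N)=1$. Choose $\beta_0\le\beta_1$ so that $16e^{-1/(20\beta)}\le\frac94\beta^2$
for $0<\beta\le\beta_0$.

If $\beta(v)\le\beta_0$, then Theorem~\ref{thm:variance} and $w_1\ge\beta(v)^2/4$
give $8\Var v\le w_0+9w_1$. Equivalently, $8w_{\ge2}\le w_{\le1}$.

If $\beta(v)>\beta_0$, then Lemma~\ref{lem:large} gives $w_{>d}\le\|v\|^2/9$ for all
$d\ge d_0$, where $d_0$ is chosen with $\frac43\,3^{-d_0/2}\le\frac3{44}\beta_0^2$.
In both cases Lemma~\ref{lem:dictionary}(a) finishes the proof.
\end{proof}

\begin{remark}
Monotone concave games satisfy $w_{>d}(v)\le5\|v\|^2/(4d^2)$
\cite[Lemmas~3.1 and~3.3]{FV}, so their floor tends to $1$ with the audit order. For
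subadditive games, all finite orders together improve the dimension-free guarantee
of the semivalues by at most $1/36$.
\end{remark}

\section{Monotone and convex games: an exponential floor}\label{sec:monotone}

This section measures what monotonicity alone guarantees, and shows that convexity
does not improve the exponential rate. The lower bound tests the game against
coalitions of density $1/\sqrt2$, since two of these intersect in a uniform
coalition. The upper bound uses unanimity games on half of the players. Put
\[
\kappa=\cos^2\frac\pi8=\frac{2+\sqrt2}4,\qquad
\tau=\frac{1-\kappa}{\kappa}=(\sqrt2-1)^2 .
\]

\begin{theorem}\label{thm:monotone}
Let $1\le d\le n$ and $r=\lfloor d/2\rfloor$.

\textup{(a)} Every nonzero monotone $n$-player game satisfies
\[
\vis_d(v)\ge\binom nr\tau^{3r}\kappa^n .
\]
In particular $\vis_1(v)\ge\kappa^n$.

\textup{(b)} There is an absolute constant $C$ such that, for $n\ge2$, each of the
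following bounds holds for some nonzero monotone convex $n$-player game:
\[
\vis_1(v)\le C\kappa^n;\qquad
\vis_d(v)\le C\kappa^n\sum_{j\le d}\binom nj;\qquad
\vis_3(v)\le Cn\kappa^n\ \text{ if $n\ge4$ is a power of two}.
\]
Thus \textup{(a)} is sharp up to a constant factor for $d=1$, and for $d=2,3$ when
$n$ is a power of two.
\end{theorem}

\begin{proof}
(a) Let $p=1/\sqrt2$, so that $(1-p)/p=\sqrt\tau$. Let $X,Y$ be independent
coalitions, each containing every player independently with probability $p$. Then
$X\cap Y$ is uniform. The density of $X$ with respect to the uniform law is
$\ell(S)=2^np^{|S|}(1-p)^{n-|S|}$, and
\begin{equation}\label{eq:density}
2^{-n}\ell(S)^2=\kappa^{-n}\cdot\kappa^{|S|}(1-\kappa)^{n-|S|}.
\end{equation}
Let $\zeta_i(S)$ equal $\sqrt\tau$ if $i\in S$ and $-1/\sqrt\tau$ otherwise. The
products $\zeta_W$ are orthonormal under the product law of density $\kappa$. Define
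\[
Q(S,T)=\sum_{|W|=r}\zeta_W(S)\zeta_W(T),\qquad
J=\E\bigl[v(X)v(Y)\,Q(X,Y)^2\bigr].
\]
We bound $J$ from both sides.

On the event $i\in X\cap Y$ we have $\zeta_i(X)\zeta_i(Y)=\tau$. The unconditional
mean of this product is $p^2(1-\sqrt\tau)^2=\tau$ as well, so its mean on the
complementary event is also $\tau$. The players are conditionally independent given
$X\cap Y$, and hence $\E[Q(X,Y)\mid X\cap Y]=\binom nr\tau^r$. Monotonicity and
Jensen's inequality give
\[
J\ge\E\bigl[v(X\cap Y)^2\,Q(X,Y)^2\bigr]\ge\binom nr^2\tau^{2r}\|v\|^2 .
\]

On the other hand, $J=\langle v,\mathcal Kv\rangle$, where $\mathcal K$ has the
symmetric nonnegative kernel $\ell(S)\ell(T)Q(S,T)^2$ with respect to the uniform
law. Since $2r\le d$, its range lies in $U_d$ by Lemma~\ref{lem:dictionary}(a).
Therefore $J\le\|\mathcal K\|\,\|P_dv\|^2$. By \eqref{eq:density} and
orthonormality,
\[
(\mathcal K\ell)(S)=\kappa^{-n}\ell(S)\sum_{|W|=r}\zeta_W(S)^2
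\le\kappa^{-n}\binom nr\tau^{-r}\,\ell(S).
\]
As $\ell>0$, Schur's test gives $\|\mathcal K\|\le\kappa^{-n}\binom nr\tau^{-r}$.
Comparing the two bounds on $J$ proves (a).

(b) By Lemma~\ref{lem:dictionary}(b), an odd $n$ is handled by adding a null player
and enlarging $C$. So let $n=2m$, and put $u_T(S)=\one[T\subseteq S]$ for $|T|=m$.
Sums of these games are monotone and convex. The game $u_T$ equals $1$ on
$\binom mj$ of the $\binom{2m}j$ coalitions that omit $j$ players. Hence
\[
\frac{\|P_0u_T\|^2}{\|u_T\|^2}
=2^{-m}\sum_{j=0}^m\frac{\binom mj^2}{\binom{2m}j}
=\kappa^n\sum_{j=0}^m\frac{\pi_1(j)^2}{\pi_2(j)}
\le\kappa^n\max_j\frac{\pi_1(j)}{\pi_2(j)} .
\]
Here $\pi_1$ and $\pi_2$ are the binomial laws with parameters $(m,a)$ and
$(2m,a/2)$, where $a=1-p=2(1-\kappa)$.

Passing from $j$ to $j+1$ multiplies $\pi_1/\pi_2$ by
$\frac{(m-j)(2-a)}{(2m-j)(1-a)}$, which is at least $1$ exactly when $j\le am$. The
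maximum is therefore attained within distance $1$ of the common mean $am$. There
both probabilities are $\Theta(m^{-1/2})$ by Stirling's formula. So, for an absolute
constant $C_0$,
\begin{equation}\label{eq:unanimity}
\|P_0u_T\|^2\le C_0\kappa^n\|u_T\|^2 .
\end{equation}
With Lemma~\ref{lem:dictionary}(c), this proves the second bound.

Next let $\mathcal D$ be a $d$-design with blocks of size $m$, meaning that the
number of blocks containing a set of size at most $d$ depends only on that size. Put
$v=\sum_{T\in\mathcal D}u_T$. Its dividends are the indicator of $\mathcal D$, so
$v$ and its symmetrization $P_0v$ have the same dividend sums in \eqref{eq:U}.
Hence $P_dv=P_0v=|\mathcal D|\,P_0u_T$. Nonnegativity gives
$\|v\|^2\ge|\mathcal D|\,\|u_T\|^2$, and \eqref{eq:unanimity} yields
\[
\vis_d(v)\le C_0\,|\mathcal D|\,\kappa^n .
\]
A set and its complement form a $1$-design with two blocks. If $n=2^k\ge4$, the
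$2n-2$ affine hyperplanes of $\mathbb F_2^k$ form a $3$-design, because the affine
group is $3$-transitive. These give the first and third bounds.
\end{proof}

\section{Same payments: how different can the games be?}\label{sec:identification}

Semivalue data do not identify a game, even a convex one
\cite[Theorem~6.3]{Fried}. A visibility floor limits the size of that failure.
Write $\cos(v,v')=\langle v,v'\rangle/(\|v\|\,\|v'\|)$.

\begin{corollary}\label{cor:angle}
Let $v,v'$ be nonzero monotone games that receive the same payments under every
semivalue. Then $\cos(v,v')\ge5/6$ if both are concave, and $\cos(v,v')\ge13/18$ if
both are subadditive. Whenever $4$ divides $n$, there is such a pair of convex games
with $\cos(v,v')\le2^{1-n/4}$.
\end{corollary}

\begin{proof}
If both games have visibility at least $\rho>1/2$, each makes an angle of at most
$\arccos\sqrt\rho$ with the common projection $P_1v=P_1v'$. Hence
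$\cos(v,v')\ge2\rho-1$. Take $\rho=11/12$ and $\rho=31/36$.

For the last claim choose $T,T'$ of size $n/2$ with $|T\cap T'|=n/4$, and put
$v=u_T+u_{N\setminus T}$ and $v'=u_{T'}+u_{N\setminus T'}$. By the preceding proof,
$P_1v=P_1v'$. Both squared norms are at least $2\cdot2^{-n/2}$, and the inner
product is $4\cdot2^{-3n/4}$.
\end{proof}

\begin{remark}[reading the measurements]
At $n=10$, monotonicity alone forces visibility at least $\kappa^{10}>0.2$, more
than twice the random-game baseline of $0.089$ in \cite[\S9]{Fried}. The airport
entry there would exceed $0.91$ under any distribution of costs. Our constant floors
do not account for the bankruptcy, glove and weighted majority entries, which need
not be subadditive, or for the spanning-tree entry, which need not be monotone.
\end{remark}

\begin{remark}[dependence on the bookkeeping]\label{rem:dual}
If $v$ is monotone and convex, its dual $v^*(S)=v(N)-v(N\setminus S)$ is monotone
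and concave. The space $U_1$ contains the constants and is preserved by
complementation, so the invisible parts of $v$ and $v^*$ have equal norm. The games
of Theorem~\ref{thm:monotone}(b) are therefore exponentially invisible while their
duals are at least $11/12$ visible. Only the denominator has changed.
\end{remark}

\section{Concluding remarks}

We asked how much of a regular game the semivalues are forced to see. For monotone
games, the answer depends on the direction of the regularity. Concavity guarantees
$11/12$ (Theorem~\ref{thm:concave}), and subadditivity guarantees at least $31/36$
(Theorem~\ref{thm:subadditive}). Convexity guarantees only an exponentially small
share (Theorem~\ref{thm:monotone}).

\emph{For cost sharing}, high visibility is a consequence of monotonicity and
subadditivity, and needs no appeal to the choice of examples. The remaining ninth
of a subadditive game can escape audits of any fixed order
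(Proposition~\ref{prop:tribes}).

\emph{For complementarities}, the concern raised in \cite{Fried} is confirmed within
the convex cone, with the caveat that the statistic depends on whether a game or its
dual is recorded (Remark~\ref{rem:dual}).

Two problems remain. The first is the correct power of $n$ in
Theorem~\ref{thm:monotone} for $d\ge4$. The second is the gap of $1/36$ at order
one. By Theorem~\ref{thm:plateau}, any game that falls below $8/9$ must have a
player whose Banzhaf value is a fixed positive fraction of the total worth. We
expect that there is no such game.

\begin{conjecture}\label{conj}
Every nonzero monotone subadditive game has $\vis_1(v)\ge8/9$. Equivalently, one
may take $d_0=1$ in Theorem~\ref{thm:plateau}.
\end{conjecture}

\end{document}
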